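# EXACT SIGNAL THRESHOLDS FOR VARIABLE SELECTION WITH SPARSE RIESZ DESIGNS OF MODERATELY HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

Zhang (2010) proved that the MC+ selects the true linear model under the sparse Riesz condition, with a signal requirement that is optimal up to a factor depending on the design. We remove this factor in moderately high dimension and identify the threshold of each individual design. The errors are Gaussian with known variance. The sparse eigenvalue bounds $c_*,c^*$ are fixed and hold at a rank $d^*\ge(\log p)^5$, and the sparsity is at most a fixed proper fraction of $c_*d^*$. We define an explicit functional $b_{\rm crit}$ of the Gram matrix and prove that, at sparsity at least $1/c_*$, no selector is uniformly consistent below $(1-\epsilon)b_{\rm crit}$. We then run the MC+ at a penalty level governed by $\log(p/d^*)$ and prune its output in polynomial time. When $\log(p/d^*)/\log p$ is below an explicit constant, the result equals the oracle estimator with high probability above $(1+\epsilon)b_{\rm crit}$. For larger $p$, the sufficient condition has one further explicit term. The Gram matrix may be dense, and the support and signs are arbitrary.

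**1. Introduction.** How large must the nonzero coefficients of a sparse regression be before their locations can be read from the data? Consider

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

with a deterministic design $X=(x_1,\dots,x_p)$, $\|x_j\|^2=n$ and $\Sigma=X'X/n$. Let $A^o=\operatorname{supp}(\beta)$, $d^o=|A^o|$ and $\beta_*=\min_{j\in A^o}|\beta_j|$. The oracle estimator $\widehat\beta^o$ is the least squares estimator (LSE) in the model $A^o$. Put $\lambda_{\rm univ}=\sigma\sqrt{(2/n)\log p}$.

With $g=X'(y-Xb)/n$, the critical points $b$ of least squares under the minimax concave penalty $\rho(t;\lambda)=\int_0^t(\lambda-x/\gamma)_+dx$ solve

$$g_j=\operatorname{sgn}(b_j)(\lambda-|b_j|/\gamma)_+\ \text{ if }b_j\ne0,\qquad |g_j|\le\lambda\ \text{ if }b_j=0.\tag{1.2}$$

The MC+ estimator $\widehat\beta(\lambda)$ follows a continuous path of solutions of (1.2) from $b=0$ until the penalty level first drops to $\lambda$. Zhang (2010) showed that the path exists and is unique for almost all data. Our results hold for any such path.

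The sparse Riesz condition (SRC) requires the eigenvalues of the principal submatrices $\Sigma_A$, $|A|\le d^*$, to lie in $[c_*,c^*]$. Theorem 1 and Corollary 1 of Zhang (2010) give $P\{\widehat\beta(\lambda_{\rm univ})=\widehat\beta^o\}\to1$ under the SRC when $d^*/(c^*/c_*+1/2)\ge d^o\to\infty$, $\gamma\ge c_*^{-1}\sqrt{4+c_*/c^*}$ and

$$\beta_*\ge\sigma\sqrt{(2w^o/n)\log d^o}+\gamma\max\Big\{2\sqrt{c^*}\,\sigma\sqrt{(2/n)\log\widetilde p},\ \lambda_{\rm univ}\Big\}.\tag{1.3}$$

Here $w^o$ is the largest diagonal element of $\Sigma_{A^o}^{-1}$, and $\widetilde p\ge p/d^*$ is an effective dimension. The accompanying lower bound leaves a gap of a factor $4\gamma\sqrt{c^*}$.

Later work on computable concave penalized estimators widened the class of algorithms, losses and designs [Fan, Xue and Zou (2014), Wang, Liu and Zhang (2014), Loh and Wainwright (2017)]. Feng and Zhang (2019) need only a restricted eigenvalue condition. The selection guarantees in this line of work keep a penalty level of at least $\lambda_{\rm univ}$. In terms of the SRC constants, they ask for a signal of order at least $\lambda_{\rm univ}/c_*$. Exhaustive search attains the order $\lambda_{\rm univ}/\sqrt{c_*}$, up to constants; see Wainwright (2009) for Gaussian designs.

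Exact constants are known in special cases:

- sequence models [Butucea et al. (2018), Gao and Stoev (2020)];
- designs whose restricted isometry constant tends to zero [Ndaoud (2020)];
- very sparse signals with isotropic Gaussian designs [Roy, Tewari and Zhu (2022)].

The closest results for correlated designs are the phase diagrams of Ji and Jin (2012) and Jin, Zhang and Zhang (2014). They assume an approximately sparse Gram matrix and a randomly placed support.

This paper determines the exact minimax threshold, over all supports and signs, for every SRC design in a range of dimensions that includes $p\le(d^*)^{1+c}$ for some $c>0$. In (1.3), the requirement involving $\gamma\lambda_{\rm univ}$ is replaced by one that is necessary for every method. The threshold is attained by the MC+ followed by two pruning steps. An example shows that retuning the MC+ alone cannot attain it.

**2. An outline of the main results.** Limits are taken as $p\to\infty$, and $\sigma$ is known. We assume that

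$$\text{the SRC holds with fixed }0<c_*<1\le c^*<\infty\text{ and }(\log p)^5\le d^*\le p.\tag{2.1}$$

For the upper bounds we also assume that, for a fixed $\theta\in(0,1)$,

$$d^o\ge1,\qquad(1/c_*-1)\,d^o\le\theta^2(d^*-d^o).\tag{2.2}$$

Such a $\theta$ exists whenever $d^o/(c_*d^*)$ is bounded away from 1 from below. Thus (2.2) is weaker than the sparsity condition accompanying (1.3).

2.1. *The threshold of a design.* For $j\in A$ with $|A|\le d^*$, let $w_j(A)=(\Sigma_A^{-1})_{jj}\in[1,1/c_*]$. Let $w_{(k)}(A)$ be the $k$th largest of these variance inflation factors. Define also

$$\Delta_j=\min\Big\{\|Xv\|/\sqrt n:\ j\in\operatorname{supp}(v),\ |\operatorname{supp}(v)|\le d^*,\ |v_i|\ge1\ \ \forall i\in\operatorname{supp}(v)\Big\}.\tag{2.3}$$

Then $\sqrt{c_*}\le\Delta_j\le1$. A minimizer satisfies $\|v\|_1\le\|v\|^2\le1/c_*$, so it has at most $1/c_*$ nonzero entries. With $\Delta_{(1)}\le\dots\le\Delta_{(p)}$, put

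$$\begin{aligned}b_{\rm I}(d)&=\frac{\sigma}{\sqrt n}\max_{|A|\le d}\ \max_{k\le|A|}\ 2\sqrt{2w_{(k)}(A)\log k},\\ b_{\rm II}(d)&=\frac{\sigma}{\sqrt n}\max_{k\le p}\frac{\sqrt{2\log k}+\sqrt{2\log(k\wedge d)}}{\Delta_{(k)}},\\ b_{\rm crit}(d)&=\max\{b_{\rm I}(d),b_{\rm II}(d)\}.\end{aligned}\tag{2.4}$$

The first term measures the difficulty of testing a variable when other large coefficients act as nuisance parameters. The second measures the difficulty of finding a small group of variables whose effects partly cancel. Both are nondecreasing in $d$, and

$$1\le\frac{b_{\rm crit}(d)}{\lambda_{\rm univ}+\sigma\sqrt{(2/n)\log d}}\le\frac1{\sqrt{c_*}}.\tag{2.5}$$

Orthonormal designs give equality on the left, which is the known threshold in the sequence model.

2.2. *Selection consistency.* Let $\widetilde\beta$ be the pruned MC+ of Section 3. The pruning uses neither $d^o$, $\beta_*$ nor $b_{\rm crit}$.

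THEOREM 1. *Suppose (1.1), (2.1) and (2.2) hold. Fix $\gamma>1/c_*$, $\delta>0$ and $\epsilon>0$, and run the MC+ at*

$$\lambda=\frac{\sigma\sqrt{(2/n)\log(p/d^*)}+\delta\lambda_{\rm univ}}{1-\theta}.\tag{2.6}$$

*If*

$$\beta_*\ge\max\big\{b_{\rm crit}(d^o),\ b_{\rm I}(d^o)/2+\gamma\lambda\big\}+\epsilon\lambda_{\rm univ},\tag{2.7}$$

*then $P\{\widetilde\beta\ne\widehat\beta^o\text{ or }\operatorname{sgn}(\widetilde\beta)\ne\operatorname{sgn}(\beta)\}\to0$, uniformly over such $X$ and $\beta$.*

Let $\Theta(d,b)=\{\beta:1\le d^o\le d,\ \beta_*\ge b\}$. The first term in (2.7) is necessary for each design separately.

THEOREM 2. *Suppose (1.1) and (2.1) hold and $1/c_*\le d\le d^*$. For fixed $\epsilon\in(0,1)$,*

$$\inf_{\widehat A}\ \sup_{\beta\in\Theta(d,(1-\epsilon)b_{\rm crit}(d))}P\{\widehat A\ne A^o\}\to1,\tag{2.8}$$

*where the infimum is over all selectors.*

COROLLARY 1. *Suppose (1.1) and (2.1) hold, (2.2) holds with $d$ in place of $d^o$, and*

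$$\limsup\sqrt{\frac{\log(p/d^*)}{\log p}}<\frac{(1-\theta)c_*}{2-\sqrt{c_*}}.\tag{2.9}$$

*Fix $\gamma>1/c_*$ sufficiently close to $1/c_*$ and $\delta>0$ sufficiently small. Then, for every fixed $\epsilon>0$,*

$$\sup_{\beta\in\Theta(d,(1+\epsilon)b_{\rm crit}(d))}P\{\widetilde\beta\ne\widehat\beta^o\text{ or }\operatorname{sgn}(\widetilde\beta)\ne\operatorname{sgn}(\beta)\}\to0.$$

*Hence, if also $d\ge1/c_*$, then $b_{\rm crit}(d)$ is the exact minimax threshold of $X$.*

REMARK 1. Condition (2.9) holds for all $c_*,c^*,\theta$ when $\log d^*\sim\log p$. This covers well-conditioned designs of full rank, the proportional regime $d^*\asymp n\asymp p$, and the case $p\asymp n\log n$, $d^*\asymp n/\log\log n$ discussed by Zhang (2010). For any fixed $a$, it also holds when $p\le(d^*)^a$, $d\le d^*/2$ and $c_*$ exceeds a constant $c(a)<1$, on taking $\theta^2=1/c_*-1$.

REMARK 2. Theorem 1 also improves (1.3) outside the range (2.9). Suppose $c_*+c^*\ge2$, as under a restricted isometry condition. Then Zhang's sparsity condition gives (2.2) with $\theta^2=1/2$. Write $x=\sigma\sqrt{(2/n)\log(p/d^*)}$. When imposed for all supports of size $d^o$, (1.3) requires at least

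$$b_{\rm I}(d^o)/2+\max(4x,2\lambda_{\rm univ})/c_*.$$

We have $b_{\rm crit}\le2\lambda_{\rm univ}/\sqrt{c_*}$ and $1/(1-\theta)<3.5$. So (2.7) is strictly weaker for $\gamma$ near $1/c_*$ and small $\delta,\epsilon$.

2.3. *An example.* Let $\Sigma$ consist of $2\times2$ diagonal blocks with correlation $r\in[1/2,1)$, so that $d^*=p$ and $c_*=1-r$. For even $d$,

$$b_{\rm crit}(d)=\frac{\sigma}{\sqrt n}\max\bigg\{\frac{2\sqrt{2\log d}}{\sqrt{1-r^2}},\ \frac{\sqrt{2\log p}+\sqrt{2\log d}}{\sqrt{2(1-r)}}\bigg\}.$$

The first term is the larger when $\log d\sim\log p$, and the second when $\log d=o(\log p)$.

Take $\beta=(b,-b,0,\dots,0)'$ with $b\le(1-\epsilon)\lambda_{\rm univ}/(1-r)$. Correct selection by the unpruned MC+ forces

$$\lambda\ge\max_{j>2}|x_j'\varepsilon|/n\ge(1-o_P(1))\lambda_{\rm univ}.$$

With probability tending to one, this exceeds $\max_{j\le2}|x_j'y|/n$. At all levels above such a $\lambda$, the equations of the first block have no nonzero solution in a fixed neighborhood of zero. By continuity, the path keeps that block at zero. The unpruned MC+ therefore fails for every choice of $(\lambda,\gamma)$. The pruned MC+ succeeds once $b\ge(1+\epsilon)\lambda_{\rm univ}/\sqrt{2(1-r)}$. The ratio of the two levels is unbounded as $r\to1$.

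2.4. *Plan of the paper.* Section 3 defines the pruning. Section 4 describes the MC+ at small penalty levels, and Section 5 discusses limitations. The Appendix contains the proofs.

From now on, divide $X$ by $\sqrt n$ and $y$ by $\sigma$, and measure coefficients and penalty levels in units of $\sigma/\sqrt n$. Thus

$$\|x_j\|=1,\qquad\Sigma=X'X,\qquad\varepsilon\sim N(0,I_n),\qquad\lambda_{\rm univ}=\sqrt{2L},\qquad L=\log p,$$

and (1.2) holds with $g=X'(y-Xb)$. Set $\eta=L^{-2}$.

**3. The pruning algorithm.** Write $\Sigma=\Sigma^++\Sigma^-$, where $\Sigma^+$ keeps the entries of absolute value greater than $\eta$. Let $\mathcal G$ be the graph joining $i$ and $j$ when $\Sigma^+_{ij}\ne0$. Let $r_j$ be the rank of $\Delta_j$ in increasing order, with ties broken by index. Given the MC+ solution $\widehat\beta$, put $\widehat A_0=\operatorname{supp}(\widehat\beta)$ and $\xi=X'y-\Sigma^-\widehat\beta$.

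*Step 1: remove isolated clusters of noise.* Discard each connected component $Q$ of $\widehat A_0$ in $\mathcal G$ that satisfies both

$$|Q|\le\log L,\qquad\max_{j\in Q}\sum_{i\in\widehat A_0}(\Sigma^-_{ji})^2\le L^{-1/2}\tag{3.1}$$

and

$$\|\Sigma_Q^{-1/2}\xi_Q\|\le\min_{j\in Q}\sqrt{2\log r_j}+L^{1/3}.\tag{3.2}$$

Call the remaining set $\widehat A_1$.

*Step 2: threshold.* For each $j\le p$, regress $x_j$ on the columns in $\widehat A_0\setminus\{j\}$. While some $x_i$, $i\ne j$, has absolute inner product greater than $L^{-1/2}$ with the residual, add it to the regressors. Each addition lowers the squared residual norm by more than $1/L$, so there are at most $L$ additions.

Let $\widehat w_j$ be the reciprocal of the final squared residual norm. Order these values as $\widehat w_{(1)}\ge\dots\ge\widehat w_{(p)}$ and set

$$\widehat\tau=\max_{k\le|\widehat A_1|}\sqrt{2\widehat w_{(k)}\log k}+L^{1/3}.\tag{3.3}$$

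*Output.* Let $\widetilde\beta$ be an LSE in the model $\{j\in\widehat A_1:|\widehat\beta_j|>\widehat\tau\}$. If $\widehat A_1$ is empty or a residual vanishes, put $\widetilde\beta=0$.

The $\Delta_j$ are found by one convex quadratic program for each signed support of size at most $1/c_*$. The pruning therefore takes polynomial time for fixed $c_*$.

Working with components of a correlation graph is an idea of Ji and Jin (2012) and Jin, Zhang and Zhang (2014). Thresholding and refitting a penalized estimator is also well established; see Zhou (2010). The difficulty here is that the many entries of $\Sigma^-$ can have a large total effect.

**4. The MC+ below the universal penalty level.** Penalty levels of the order (2.6) have been used to improve prediction and $\ell_2$ bounds [Bellec, Lecué and Tsybakov (2018), Feng and Zhang (2019)]. They can produce polynomially many false positives, so exact selection calls for control of individual coordinates.

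THEOREM 3. *Suppose the conditions of Theorem 1 hold, with (2.7) weakened to $\beta_*\ge b_{\rm I}(d^o)/2+\gamma\lambda+\epsilon\sqrt{2L}$. There is an odd map $h:\mathbb R^n\to\mathbb R^p$ with bounded Lipschitz constant such that, with probability tending to one,*

$$\widehat\beta=\beta+h(\varepsilon),\qquad\max_{j\in A^o}|\widehat\beta_j-\beta_j|\le b_{\rm I}(d^o)/2+o(\sqrt L).$$

The oddness of $h$ is an exact form of unbiasedness. It makes the contributions of weakly correlated false positives cancel. Strongly correlated false positives form clusters of bounded size, which can be treated as additional nuisance parameters. Gaussian inequalities for Lipschitz penalized estimators have been used before, for example by Bellec and Zhang (2021).

**5. Discussion.** When the second term of (2.7) is the larger, a gap remains between Theorems 1 and 2. We do not claim that $b_{\rm crit}$ is the threshold there.

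The value of $c^*$ does not appear in (2.2), (2.7) or (2.9). Our proofs nevertheless need it to be bounded, unlike those of Feng and Zhang (2019). Zhang's Theorem 1 is nonasymptotic and allows a random penalty level, whereas our results are asymptotic and use a deterministic level. The logarithmic cutoffs in Section 3 are chosen for the proofs and are not tuned for small samples. The polynomial time statement concerns the pruning; we prove no bound on the length of the MC+ path.

## APPENDIX

We prove four lemmas, followed by Theorem 3, Theorem 1, Theorem 2 and Corollary 1. Until the proof of Theorem 2, write $S=A^o$, $d=d^o$ and $m=d^*-d$, and evaluate $b_{\rm I},b_{\rm II}$ at $d$. By (2.2), $d\le c_*d^*$ and $m\asymp d^*$.

Positive constants $c,C$ depend only on $(c_*,c^*,\gamma,\theta,\delta)$, and $p$ is taken large. "With high probability" means with probability tending to one uniformly. The projection onto the span of $X_A$ is $P_A$.

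We use two standard inequalities [Pisier (1986)]. If $f$ is $M$-Lipschitz and $Ef(\varepsilon)=0$, then for $t>0$,

$$P\{f(\varepsilon)\ge t\}\le e^{-t^2/(2M^2)},\qquad Ee^{tf(\varepsilon)}\le Ee^{\pi^2t^2\|\nabla f(\varepsilon)\|^2/8}.\tag{A.1}$$

We also use the following union bound. Suppose each index $j$ carries a deterministic $k_j\ge1$, with $\sum_j1/k_j\le2L$, and at most $e^{C(\log L)^2}$ deterministic orthogonal projections $\Pi$ of rank at most $\log L$. With high probability, all of them satisfy

$$\|\Pi\varepsilon\|\le\sqrt{2\log k_j}+L^{1/4}.\tag{A.2}$$

Indeed, by (A.1) each inequality fails with probability at most $k_j^{-1}e^{-\sqrt L/4}$.

LEMMA 1. (i) *If $\|u\|^2\le1/c_*$, at most $CL^4$ indices satisfy $|x_i'u|>\eta$.*

(ii) *If $m'\ge1$ is an integer and $|B|+m'\le d^*$, then for all $v$,*

$$\|Xv\|^2\ge c_*\|v_B\|^2+c_*(1-1/m')\|v_{B^c}\|^2-(1-c_*)\|v_{B^c}\|_1^2/m'.$$

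(iii) *Let $j\in B$, $T\cap B=\varnothing$ and $|B\cup T|\le d^*$. If $e$ is the residual of $x_j$ on $X_{B\setminus\{j\}}$, then*

$$0\le1/w_j(B)-1/w_j(B\cup T)\le\|X_T'e\|^2/c_*.$$

(iv) *The set $E=\{j:\|\Sigma_{S,j}\|^2\ge L^{-1/2}/2\}$ has at most $de^{C\sqrt L}$ elements.*

(v) *Suppose $k\le de^{C\sqrt L}$ distinct indices satisfy $w_j(S\cup T_j)\ge w$, where $j\in T_j$ and $|T_j|\le L^2$. Then $\sqrt{2w\log k}\le b_{\rm I}/2+o(\sqrt L)$.*

PROOF. (i) Any set $J$ of such indices with $|J|\le d^*$ satisfies $|J|\eta^2\le c^*/c_*$. Now use $d^*\ge L^5$.

(ii) This is Maurey's sampling argument, as in Oliveira (2016). Let $R=\|v_{B^c}\|_1$, which we may take to be positive. Form $\widetilde v$ by replacing $v_{B^c}$ with the average of $m'$ independent vectors. Each equals $R\operatorname{sgn}(v_i)$ times the $i$th coordinate vector with probability $|v_i|/R$, $i\notin B$. Then

$$E\|X\widetilde v\|^2\le\|Xv\|^2+R^2/m',\qquad E\|\widetilde v\|^2=\|v\|^2+(R^2-\|v_{B^c}\|^2)/m'.$$

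Apply the SRC to $\widetilde v$.

(iii) We have $\|e\|^2=1/w_j(B)$. The difference in question is the squared norm of the projection of $e$ onto the span of $(I-P_{B\setminus\{j\}})X_T$. The Gram matrix of these columns is a Schur complement, so its eigenvalues are at least $c_*$.

(iv) For $|J|\le d^*$, the matrix $\Sigma_{S,J}$ has operator norm at most $c^*$ and rank at most $d$. Comparing Frobenius norms gives $|E|\wedge d^*\le Cd\sqrt L$. It remains to treat the case $d^*\le Cd\sqrt L$.

Let $\zeta\sim N(0,I_d)$. With probability at least $1-e^{-d^*/2}$ we have $\|\zeta\|\le2\sqrt{d^*}$, and then fewer than $d^*$ indices satisfy $|\Sigma_{j,S}\zeta|>2c^*$. Each $j\in E$ satisfies this inequality with probability at least $e^{-C\sqrt L}$. Taking expectations gives $|E|e^{-C\sqrt L}\le d^*+pe^{-d^*/2}\le2d^*$.

(v) Let $k'=\lfloor(k\wedge d)/L^3\rfloor$, so that $\log k\le\log(k'+1)+o(L)$. The case $k'=0$ is immediate. Otherwise choose $k'$ of the indices, and let $B$ be the union of $S$ and their sets $T_j$. Then $|B|\le d(1+1/L)\le d^*$.

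For each chosen $j$, there is a vector $v$ supported in $B$ with $v_j=1$, $\|Xv\|=w_j(B)^{-1/2}\le w^{-1/2}$ and $\|v\|^2\le1/c_*$. Delete from $B$ a uniformly random set $J$ of $|B|-d$ elements. With probability at least $1/2$,

$$\|v_J\|^2\le2/(c_*L)<1.$$

In that case $j\notin J$ and $w_j(B\setminus J)^{-1/2}\le w^{-1/2}+C/\sqrt L$. Hence some set of size $d$ has at least $k'/2$ variance inflation factors above $w-o(1)$. The claim follows from (2.4). □

Set $c_1=(c_*-1/\gamma)/2$ and $z=X'(I-P_S)\varepsilon$, and define

$$\lambda_0=\sqrt{2\log(p/d^*)}+\frac\delta2\sqrt{2L},\qquad\nu^2=d^*p^{-\delta^2/8},\qquad R(t)=\frac{m(t-\lambda_0)}{2(1-c_*)}.$$

The set

$$G=\Big\{\varepsilon:\sum_i(|z_i|-\lambda_0)_+^2\le\nu^2\Big\}$$

is closed, convex and symmetric. The sum has expectation at most $pe^{-\lambda_0^2/2}\le d^*p^{-\delta^2/4}$, so $P(G)\to1$. On $G$,

$$z'v\le\lambda_0\|v_{S^c}\|_1+\nu\|v_{S^c}\|\qquad\text{for all }v.\tag{A.3}$$

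We shall use the fact that two coordinate pairs $(b_i,g_i)$ and $(\bar b_i,\bar g_i)$ obeying (1.2) at the same level satisfy

$$(g_i-\bar g_i)(b_i-\bar b_i)\ge-(b_i-\bar b_i)^2/\gamma.\tag{A.4}$$

This holds because $\rho(|t|;\lambda)+t^2/(2\gamma)$ is convex.

LEMMA 2. *There are odd maps $h:\mathbb R^n\to\mathbb R^p$ and $\psi:\mathbb R^n\to\mathbb R^{S^c}$ with the following properties.*

(i) *On $G$, the vector $g=X'(\varepsilon-Xh)$ has $g_S=0$. For $i\notin S$, the pair $(h_i,g_i)$ obeys (1.2), and $\psi_i=g_i+h_i/\gamma$.*

(ii) *The set $D=\{i\notin S:|\psi_i|>\lambda_0+1\}$ always has at most $C\nu^2$ elements. On $F=\{i\notin S:h_i\ne0\}$ we have $|\psi_i|\ge\lambda$, so $F\subseteq D$.*

(iii) *The maps $h$ and $\psi_T$, $|T|\le d^*$, are $C$-Lipschitz.*

PROOF. For $\varepsilon\in G$, minimize

$$\Psi(v)=\tfrac12\|Xv\|^2-z'v+\sum_{i\notin S}\rho(|v_i|;\lambda)$$

subject to $\|v_{S^c}\|_1\le R(\lambda)$. Lemma 1(ii), (A.3) and $\rho(t;\lambda)\ge\lambda t-t^2/(2\gamma)$ give, on this set,

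$$\Psi(v)\ge\tfrac12c_1\|v\|^2+\tfrac34(\lambda-\lambda_0)\|v_{S^c}\|_1-\nu\|v\|.$$

So a minimizer exists. As $\Psi(0)=0$, every minimizer satisfies

$$\|v\|\le C\nu,\qquad\|v_{S^c}\|_1\le C\nu^2<R(\lambda),\qquad\|Xv\|^2\le2\nu\|v\|+\|v\|^2/\gamma\le C\nu^2.$$

In particular the constraint is inactive. Put $h=v+\widehat\beta^o-\beta$, so that $g=z-\Sigma v$, and define $\psi$ as in (i). The first order conditions give (i), as well as $|\psi_i|\ge\lambda$ on $F$.

If $T\subseteq D$ and $|T|\le d^*$, then

$$\sqrt{|T|}\le\nu+\sqrt{c^*}\|Xv\|+\|v\|/\gamma\le C\nu.$$

Since $\nu^2=o(d^*)$, this proves (ii) on $G$.

Let $h,\bar h$ come from minimizers for $\varepsilon,\bar\varepsilon\in G$. By (A.4),

$$\|X(h-\bar h)\|^2\le(\varepsilon-\bar\varepsilon)'X(h-\bar h)+\|h-\bar h\|^2/\gamma.$$

The difference $h-\bar h$ has at most $d+C\nu^2\le d^*$ nonzero entries. Since $\gamma c_*>1$, both $\|X(h-\bar h)\|$ and $\|h-\bar h\|$ are at most $C\|\varepsilon-\bar\varepsilon\|$. Together with the upper bound in the SRC, this gives (iii) on $G$. It also shows that the minimizer is unique, so $h$ and $\psi$ are odd.

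Extend both maps to $\mathbb R^n$ by composing with the Euclidean projection onto $G$, which is odd and 1-Lipschitz. □

LEMMA 3. (i) *For $T\subseteq S^c$ with $|T|\le d^*$, $P\{T\subseteq F\}\le p^{-c|T|}$.*

(ii) *Fix $u$ with $\|u\|^2\le1/c_*$, and let $a_i=x_i'u\,I\{|x_i'u|\le\eta\}$ for $i\notin S$. With probability at least $1-Ce^{-cL^2}$,*

$$\sum_{i\in F}a_i^2\le\eta,\qquad\Big|\sum_{i\notin S}a_ih_i\Big|\le1.\tag{A.5}$$

PROOF. (i) If $T\subseteq F$, then $s'\psi_T\ge\lambda|T|$ for some sign vector $s$. Each function $s'\psi_T$ is odd, hence centered, and is $C\sqrt{|T|}$-Lipschitz. Apply (A.1), sum over $s$, and use $\lambda^2\ge2\delta^2L$.

(ii) Let $Z=\sum_{i\in F}a_i^2$. Let $T_0$ index the $d^*$ largest $|a_i|$, or all of them if there are fewer. The SRC gives $\sum_{T_0}a_i^2\le C$, and $a_i^2\le C/d^*$ outside $T_0$. The indices outside $T_0$ thus contribute at most $C\nu^2/d^*=o(\eta^2)$ to $Z$.

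Use $e^x\le1+2x$ on $[0,1]$, expand the product over $T_0$, and apply (i). This gives

$$Ee^{Z/\eta^2}\le e^{o(1)}\prod_{i\in T_0}\big(1+2p^{-c}a_i^2/\eta^2\big)\le2.$$

Markov's inequality yields the first part of (A.5).

The function $f=\sum_ia_ih_i$ is odd and Lipschitz. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Applying this to each $h_i$ gives $\|\nabla f\|^2\le CZ$ almost everywhere. The second inequality in (A.1) then yields $Ee^{\pm cf/\eta}\le2$, which proves the second part. □

Define

$$u_j=\begin{cases}(I-P_S)x_j,&j\notin S,\\ \text{the }j\text{th column of }X_S\Sigma_S^{-1},&j\in S.\end{cases}$$

Then $\|u_j\|^2\le1/c_*$. Draw an arrow $j\to i$ when $i\notin S$ and $|u_j'x_i|>\eta$. Let $Q_j$ consist of those $i\in F$ that equal $j$ or are reached from $j$ by arrows whose heads all lie in $F$.

By Lemma 1(i), the out-degrees of this graph and the degrees of $\mathcal G$ are at most $CL^4$. In either graph, at most $k!(CL^4)^k$ sets of $k$ further vertices can be grown from a given vertex. Lemma 3(i) and a union bound therefore give a constant $K$ such that, with high probability,

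$$\text{every }Q_j\text{, and every subset of }F\text{ connected in }\mathcal G\text{, has size at most }K.\tag{A.6}$$

By (A.1), also with high probability,

$$\|h\|_\infty\le C\sqrt L,\qquad\Big|\sum_{i\in S}\Sigma^-_{ji}h_i\Big|\le C\sqrt L\,\|\Sigma^-_{S,j}\|\quad\text{for all }j.\tag{A.7}$$

From here on we work on the event that $\varepsilon\in G$, that (A.6) and (A.7) hold, and that (A.5) holds for the $2p$ vectors $u_j$ and $x_j$.

Put $\overline w_j=\max\{w_j(S\cup T):j\in T,\ |T|\le K+1\}$ for $j\le p$. With these values in decreasing order, let

$$\overline\tau=\max_{k\le d}\sqrt{2\overline w_{(k)}\log k}.$$

Lemma 1(v) gives $\overline\tau\le b_{\rm I}/2+o(\sqrt L)$.

LEMMA 4. *For a deterministic set $J$ with $|J|\le de^{C\sqrt L}$, with high probability,*

$$\max_{j\in J}|h_j|\le\overline\tau+O(L^{1/4}).$$

PROOF. Only $j\in S\cup F$ needs attention. Write $Q=Q_j$ and $U=(I-P_S)X_Q$. No arrow leads from $Q\cup\{j\}$ to $F\setminus Q$. By (A.5)–(A.7),

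$$|u_k'X_{F\setminus Q}h_{F\setminus Q}|\le1+\eta K\|h\|_\infty\le2,\qquad k\in Q\cup\{j\}.\tag{A.8}$$

The vector $\varepsilon-Xh$ is orthogonal to $X_S$, so $g_k=u_k'(\varepsilon-Xh)$ for $k\in Q$. Since $g_kh_k\ge0$, summing over $Q$ gives

$$\|Uh_Q\|^2\le\varepsilon'Uh_Q+2\|h_Q\|_1.$$

Also $\|Uh_Q\|^2\ge c_*\|h_Q\|^2$. Hence

$$\|Uh_Q\|\le\|(P_{S\cup Q}-P_S)\varepsilon\|+C.\tag{A.9}$$

Define

$$\mu=\begin{cases}Uh_Q,&j\in F,\\ Uh_Q+u_ju_j'\varepsilon/\|u_j\|^2,&j\in S.\end{cases}$$

This vector lies in the span of $X_{S\cup Q}$, and its coefficients on $Q$ are $h_Q$. If $j\in F$, its coefficient on $x_j$ is therefore $h_j$. If $j\in S$, that coefficient is $u_j'\varepsilon-u_j'X_Qh_Q$. It is within 2 of $h_j$, by (A.8) and $u_j'(\varepsilon-Xh)=0$.

In both cases the coefficient is at most $\sqrt{w_j(S\cup Q)}\,\|\mu\|$ in absolute value. For $j\in S$, $u_j$ is orthogonal to $U$. Thus (A.9) gives

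$$|h_j|\le\sqrt{\overline w_j}\,\|\Pi_{j,Q}\varepsilon\|+C,$$

where $\Pi_{j,Q}$ projects onto the span of $u_j$ and $U$.

For each $j$, the set $Q$ ranges over $L^{O(1)}$ deterministic possibilities. Apply (A.2) with $k_j$ the rank of $\overline w_j$ within $J$, in decreasing order. Finally, $\overline w_j\le\overline w_{(k_j\wedge d)}$ and $\log k_j\le\log(k_j\wedge d)+C\sqrt L$. □

PROOF OF THEOREM 3. We first bound the path, by a continuity argument of the kind used in Zhang (2010) and Feng and Zhang (2019). Let $b$ solve (1.2) at a level $t\ge\lambda$, with gradient vector $g^b=X'(y-Xb)$. Put $v=b-\widehat\beta^o$ and $R=\|b_{S^c}\|_1$. Then $\|Xv\|^2=z'v-(g^b)'v$. Moreover, $g^b_iv_i\ge t|v_i|-v_i^2/\gamma$ outside $S$, and $\|g^b_S\|\le t\sqrt d$. Lemma 1(ii) and (A.3) give

$$\begin{aligned}(t-\lambda_0)R-\frac{1-c_*}{m}R^2&\le t\sqrt d\,\|v_S\|-c_*\|v_S\|^2+\nu\|v_{S^c}\|-c_1\|v_{S^c}\|^2\\&\le\frac{dt^2}{4c_*}+\frac{\nu^2}{4c_1}.\end{aligned}$$

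By (2.6), $t-\lambda_0\ge\theta t+(\delta/2)\sqrt{2L}$. At $R=R(t)$, (2.2) shows that the left-hand side is

$$\frac{m(t-\lambda_0)^2}{4(1-c_*)}\ge\frac{dt^2}{4c_*}+\frac{\delta^2Lm}{8}.$$

This exceeds the right-hand side, so $R\ne R(t)$. The path starts at $R=0$ and is continuous. Hence $\|\widehat\beta_{S^c}\|_1<R(\lambda)$.

By Lemma 4, $\max_{j\in S}|h_j|\le b_{\rm I}/2+o(\sqrt L)$ with high probability. Then $|\beta_j+h_j|\ge\gamma\lambda$ on $S$. By Lemma 2(i), $\beta+h$ solves (1.2) at level $\lambda$.

Now let $v=\widehat\beta-\beta-h$, $B=S\cup D$ and $R=\|v_{B^c}\|_1$. Then $R<R(\lambda)$. Outside $B$ we have $h_i=0$ and $|g_i|\le\lambda_0+1$. Use this outside $B$ and (A.4) on $B$ to obtain

$$\|Xv\|^2\le\|v\|^2/\gamma-(\lambda-\lambda_0-1)R.$$

Lemma 1(ii), with $m'=m-|D|\ge2m/3$, gives

$$c_1\|v\|^2+(\lambda-\lambda_0-1)R\le(1-c_*)R^2/m'\le\tfrac34(\lambda-\lambda_0)R.$$

Since $\lambda-\lambda_0\to\infty$, it follows that $v=0$. □

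PROOF OF THEOREM 1. By Theorem 3 and its proof, we may assume $\widehat\beta=\beta+h$ and $\widehat A_0=S\cup F$. Then

$$\xi=\Sigma^+\beta+X'\varepsilon-\Sigma^-h.$$

*Analysis of Step 1.* Let $Q$ be a component of $\widehat A_0$ satisfying (3.1). Since $S\subseteq\widehat A_0$, we have $(\Sigma^+\beta)_Q=\Sigma_Q^+\beta_Q$. By (A.5), (A.7) and (3.1), $|(\Sigma^-h)_j|\le CL^{1/4}$ on $Q$. Therefore

$$\Big|\,\|\Sigma_Q^{-1/2}\xi_Q\|-\|\Sigma_Q^{-1/2}\Sigma_Q^+\beta_Q\|\,\Big|\le\|P_Q\varepsilon\|+CL^{1/4}\sqrt{\log L}.\tag{A.10}$$

Apply (A.2) to all connected sets of size at most $\log L$ containing $j$. Take $k_j=r_j\wedge d$ for $j\in S$ and $k_j=r_j$ otherwise. This gives $\|P_Q\varepsilon\|\le\sqrt{2\log k_j}+L^{1/4}$ for every $j\in Q$.

Suppose $Q$ contains some $j\in S$. Then

$$\|\Sigma_Q^{-1/2}\Sigma_Q^+\beta_Q\|\ge(1-\eta|Q|/c_*)\|X_Q\beta_Q\|\ge(1-o(1))\beta_*\Delta_j.$$

By (2.4) and (2.7),

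$$\beta_*\Delta_j\ge\sqrt{2\log r_j}+\sqrt{2\log(r_j\wedge d)}+\epsilon\sqrt{2c_*L}.$$

So (3.2) fails, by (A.10). Hence $S\subseteq\widehat A_1$.

Next let $Q$ be any component disjoint from the set $E$ of Lemma 1(iv). As $E\supseteq S$, we have $Q\subseteq F$ and $|Q|\le K$. For $j\in Q$, the sum in (3.1) is at most $L^{-1/2}/2+\eta$, by (A.5). Thus (3.1) holds. Since $\beta_Q=0$, (A.10) gives (3.2), and $Q$ is discarded.

Every retained component therefore meets $E$. By (A.6), its elements lie in the deterministic set $E^+$ of vertices within distance $K$ of $E$ in $\mathcal G$. In summary,

$$S\subseteq\widehat A_1\subseteq E^+,\qquad|E^+|\le de^{C\sqrt L}.\tag{A.11}$$

*Analysis of Step 2.* Write $\widehat w_j=w_j(A_j)$, where $A_j=S\cup F\cup T_j$, $j\in T_j$ and $|T_j|\le L+1$. All models considered below have size at most $d+C\nu^2+L^2\le d^*$.

The stopping rule and Lemma 1(iii) show that adding $K+1$ variables to $A_j$ changes $w_j$ by $O(1/L)$. Hence $\widehat w_j\ge\overline w_j-O(1/L)$. Since $|\widehat A_1|\ge d$,

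$$\widehat\tau\ge\overline\tau+L^{1/3}-o(1).\tag{A.12}$$

For an upper bound, let

$$B=S\cup T_j\cup\bigcup_{k\in T_j}Q_k,\qquad J=\{j\}\cup(B\setminus S).$$

Then $|J|\le(K+1)(L+1)\le L^2$. The residual $e$ of $x_j$ on $X_{B\setminus\{j\}}$ lies in the span of the $u_k$, $k\in J$. The Gram matrix of these vectors has eigenvalues at least $c_*$. Thus $e=\sum_{k\in J}\alpha_ku_k$ with $\|\alpha\|^2\le1/c_*$.

No arrow leads from $J$ to $F\setminus B$. The Cauchy–Schwarz inequality and (A.5) give

$$\|X_{F\setminus B}'e\|^2\le|J|\eta/c_*=O(1/L).$$

By Lemma 1(iii), $\widehat w_j\le w_j(S\cup J)+O(1/L)$. Lemma 1(v) and (A.11) now imply

$$\widehat\tau\le b_{\rm I}/2+o(\sqrt L).\tag{A.13}$$

Apply Lemma 4 to $E^+$. By (A.12), every $j\in\widehat A_1\setminus S$ has $|\widehat\beta_j|=|h_j|<\widehat\tau$. By (2.7) and (A.13), every $j\in S$ has

$$|\widehat\beta_j|\ge\beta_*-b_{\rm I}/2-o(\sqrt L)>\widehat\tau.$$

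The selected model is therefore $S$, and $\widetilde\beta=\widehat\beta^o$.

Finally, $\widehat\beta_j^o-\beta_j=u_j'\varepsilon$ has variance $w_j(S)$. Apply (A.2) with $k_j$ the decreasing rank of $w_j(S)$ within $S$. This gives $\|\widehat\beta^o-\beta\|_\infty\le b_{\rm I}/2+O(L^{1/4})<\beta_*$, so the signs are correct. □

PROOF OF THEOREM 2. Let $b=(1-\epsilon)b_{\rm crit}(d)$. Choose an index $k$, and if needed a set $A$, attaining the maximum in (2.4). Then

$$b_{\rm crit}\Delta=\sqrt{2\log k}+\sqrt{2\log(k\wedge d)},\tag{A.14}$$

where $\Delta=w_{(k)}(A)^{-1/2}$ if $b_{\rm I}$ is the larger term and $\Delta=\Delta_{(k)}$ otherwise. Since $\Delta\ge\sqrt{c_*}$, (2.5) implies $\log k\ge c_*L/4$.

We construct a vector $\beta^0$ and at least $k/L^C$ vectors $v_i$ with two properties. First, uniformly in the indices,

$$\sqrt{c_*}\le\|Xv_i\|\le\Delta+o(1),\qquad v_i'\Sigma v_j=o(1)\quad(i\ne j).\tag{A.15}$$

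Second, the vectors $\beta^I=\beta^0+b\sum_{i\in I}v_i$, for $1\le|I|\le c_*d$, belong to $\Theta(d,b)$ and have distinct supports.

*Case $b_{\rm crit}=b_{\rm I}$.* Let $\Omega=\Sigma_A^{-1}$. Retain each of the $k$ indices with the largest diagonal entries independently with probability $1/L$. Given that $j$ is retained, the sum of $\Omega_{ij}^2$ over the other retained indices has expectation at most $1/(c_*^2L)$. By Markov's inequality, there is a set $J$ of at least $k/(2L)$ of these indices with

$$\sum_{i\in J\setminus\{j\}}\Omega_{ij}^2\le\frac2{c_*^2L}\qquad\text{for all }j\in J.$$

Let $M=(\Omega_{J,J})^{-1}$, whose operator norm is at most $c^*$. The $j$th column of $M$ is within $O(L^{-1/2})$ of the $j$th coordinate vector divided by $\Omega_{jj}$.

Take $v_j$ to be the $j$th column of $\Omega_{A,J}M$, extended by zero outside $A$. Its restriction to $J$ is the $j$th coordinate vector, and $v_i'\Sigma v_j=M_{ij}$. This gives (A.15). Let $\beta^0$ equal a sufficiently large number on $A\setminus J$ and zero elsewhere. Then $\beta^I\in\Theta(d,b)$, with support $(A\setminus J)\cup I$.

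*Case $b_{\rm crit}=b_{\rm II}$.* For each $j$ with $r_j\le k$, take a minimizer $v$ in (2.3). Let $v_j$ be its restriction to the component of $j$ in the subgraph of $\mathcal G$ induced by $\operatorname{supp}(v)$. Then

$$\|Xv_j\|^2\le\|Xv\|^2+2\eta\|v\|_1^2\le\Delta^2+o(1).$$

The degrees of $\mathcal G$ are at most $CL^4$ by Lemma 1(i), which uses only (2.1). We can therefore choose at least $k/L^C$ of these indices at mutual distances greater than $2/c_*+1$. The corresponding supports are disjoint and nonadjacent, which gives (A.15). Each has at most $1/c_*$ elements, so we may take $\beta^0=0$.

*Failure of the Bayes rule.* In either case, keep a fraction at least $1/(L+1)$ of the vectors so that all the norms $\|Xv_i\|$ equal $\Delta'+o(1)$, for some $\Delta'\le\Delta+o(1)$. Let $N$ be the number kept, and put $\ell=\lfloor\min(N/2,c_*d)\rfloor\ge1$. Then

$$\log(N-\ell)\ge\log k-o(L),\qquad\log\ell\ge\log(k\wedge d)-o(L).$$

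Let $I$ be uniform over the subsets of size $\ell$. Maximum likelihood minimizes the average error probability for this prior.

By (A.15), the variables $\varepsilon'Xv_i$ have correlations at most some $\varrho=o(1)$. Slepian's inequality, by comparison with equicorrelated variables, gives uniformly in $I$

$$\max_{j\notin I}\varepsilon'Xv_j-\min_{i\in I}\varepsilon'Xv_i\ge\Delta'\big\{\sqrt{2\log(N-\ell)}+\sqrt{2\log\ell}\big\}-o_P(\sqrt L).$$

Exchanging the two extremal indices changes the log likelihood by

$$b\,\varepsilon'X(v_j-v_i)-\tfrac12b^2\|X(v_j-v_i)\|^2\ge b\big\{\Delta'(b_{\rm crit}\Delta-b\Delta')-o_P(\sqrt L)\big\},$$

where we used (A.14) and $b=O(\sqrt L)$. The expression in braces is at least $\epsilon c_*\sqrt{2L}-o_P(\sqrt L)$. The true $I$ therefore fails to maximize the likelihood with probability tending to one. This proves (2.8). □

PROOF OF COROLLARY 1. Let $1\le d^o\le d$ and $t=b_{\rm I}(d^o)/2$. Since $t\le\sqrt{(2/c_*)\log d^o}$, (2.4) and (2.5) give

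$$b_{\rm crit}(d^o)-t\ge\max\big\{t,\ \sqrt{2L}-(1-\sqrt{c_*})t\big\}\ge\frac{\sqrt{2L}}{2-\sqrt{c_*}}.$$

By (2.9), the last expression is at least $\gamma\lambda$ for large $p$, when $\gamma$ is close to $1/c_*$ and $\delta$ is small. The maximum in (2.7) is then $b_{\rm crit}(d^o)\le b_{\rm crit}(d)$. Since $b_{\rm crit}(d)\ge\lambda_{\rm univ}$, Theorem 1 applies throughout $\Theta(d,(1+\epsilon)b_{\rm crit}(d))$. The last assertion follows from Theorem 2. □
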